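\documentclass[preprint,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\diff}{\,\text{d}}
\newcommand{\kl}{D_\text{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Optimal statistical errors in nested sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nested sampling (NS) estimates the Bayesian evidence with an error that is usually quoted from Skilling's formula. We determine how small this error can be made by any algorithm, for every likelihood profile $L(X)$ without plateaus. First, we show that $n$ likelihood evaluations, gradient evaluations or exact draws from the constrained prior cannot guarantee a relative error asymptotically below $C/\sqrt n$, even if the contours are convex and $L(X)$ is known in advance to a small tolerance. The constant $C$ is explicit and lies between $\langle-\ln X\rangle-1$ and $\langle-\ln X\rangle-\frac12$. Second, we show that a two-stage dynamic NS run comes arbitrarily close to the same constant. Thus the rate $1/\sqrt n$ is possible if and only if the Kullback-Leibler divergence from prior to posterior is finite. With a constant number of live points, by contrast, it requires a likelihood of finite variance. We also find the order of the optimal error at finite $n$, including cases in which the divergence is infinite.
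\end{abstract}

\maketitle

\section{Introduction}

Bayesian model comparison rests on the evidence, $Z=\int L(\Theta)\pi(\Theta)\diff\Theta$, of a likelihood $L$ and a prior $\pi$. Nested sampling (NS; \cite{skilling}) computes it from the prior volumes inside the likelihood contours,
\begin{equation}
X(\lambda)=\int\limits_{L(\Theta)>\lambda}\pi(\Theta)\diff\Theta,
\qquad
Z=\int_0^\infty X(\lambda)\diff\lambda .
\end{equation}
It keeps $M$ live points and repeatedly exchanges the lowest for a draw from the prior constrained to lie above it, so that $-\ln X$ grows by about $1/M$ per iteration. Skilling estimated the error in $\ln Z$ as $\sqrt{\kl/M}$, where $\kl$ is the Kullback-Leibler (KL) divergence of the posterior from the prior. About $n=M\kl$ draws are needed to reach the posterior, which gives the rule of thumb
\begin{equation}\label{eq:thumb}
\frac{\Delta Z}{Z}\approx\frac{\kl}{\sqrt n}.
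\end{equation}

Keeton~\cite{keeton} derived a different error formula from moments. Fowlie et al.~\cite{fowlie} showed that the two formulas share the leading term
\begin{equation}
S=\langle-\ln X\rangle-1,
\end{equation}
where angle brackets denote posterior means. They also found problems with finite evidence in which the error estimates grow without bound as the run continues. These results describe one algorithm. They leave open whether the error, and its breakdown, are due to NS or to the integration problem itself.

There has been progress on both sides of this question. Chopin and Robert~\cite{chopin} proved a central limit theorem for truncated runs. Walter~\cite{walter}, building on ref.~\cite{guyader}, gave an unbiased estimator whose variance is finite for large $M$ if $L$ has a prior moment of order above one, and optimised a random truncation of the run. Higson et al.~\cite{higson} introduced dynamic NS, in which an exploratory run guides a varying number of live points; see also refs.~\cite{speagle,albert}. These works optimise within a family of estimators. Lower bounds for arbitrary algorithms, such as those in refs.~\cite{rademacher,ge}, give the order of the worst-case cost over a class of integrands. To our knowledge, the best error for a given $L(X)$ has not been identified.

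We show that it is $C/\sqrt n$, in the local minimax sense, for an explicit constant with $S\le C\le S+\frac12$. We construct $C$ in \cref{sec:allocation}. In \cref{sec:lower} we prove that no algorithm does better, and in \cref{sec:upper} that dynamic NS does as well. We combine these bounds in \cref{sec:optimal} and apply them to the problems of ref.~\cite{fowlie} in \cref{sec:examples}. We assume throughout that $0<Z<\infty$ and that there are no plateaus, meaning that $L$ has no atoms under the prior. An exact draw from the constrained prior counts as one call.

\section{Allocation of live points}\label{sec:allocation}

We call $y(\lambda)=-\ln X(\lambda)$ the depth of the contour $\lambda$, and the function $y$ the profile of the problem. It carries the same information as $L(X)$. It is continuous and non-decreasing, with values in $[0,\infty]$ and $y(0)=0$. The likelihood at depth $t$ is the strictly increasing function $\ell(t)=\inf\{\lambda:y(\lambda)>t\}$. The posterior density of the depth is $p(t)=\ell(t)e^{-t}/Z$, and we write $F$ for its distribution function.

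The fraction of the evidence integral lying above the level $\ell(t)$ is
\begin{equation}\label{eq:g}
g(t)=\frac1Z\int_0^\infty X(\lambda)\one\{y(\lambda)>t\}\diff\lambda
=\frac1Z\int_t^\infty[\ell(r)-\ell(t)]e^{-r}\diff r=1-F(t)-p(t).
\end{equation}
It is non-increasing, lies in $(0,1]$, and satisfies
\begin{equation}\label{eq:g_moments}
\int_0^\infty g\diff t=S,
\qquad
\int_0^\infty g^2e^t\diff t=\frac{\operatorname{Var}_\pi L}{Z^2}.
\end{equation}
The first identity follows from the last form in \cref{eq:g}. The second follows by squaring the first form and using $\iint X(\max(\lambda,\lambda'))\diff\lambda\diff\lambda'=\int L^2\pi\diff\Theta$.

As motivation, a run with $M(t)$ live points at depth $t$ has a relative variance of about $\int g^2/M\diff t$. We are not free to choose $M(t)$ at will. A point drawn above a threshold at depth $r$ lies at depth $r$ plus a standard exponential variable. If the depths of $n$ thresholds follow a probability distribution $\kappa$, the mean number of points alive at depth $t$ is therefore $n\rho_\kappa(t)$, where
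\begin{equation}
\rho_\kappa(t)=\int_{[0,t]}e^{r-t}\kappa(\text{d}r).
\end{equation}
This suggests minimising $\int g^2/\rho_\kappa\diff t$.

The minimum is explicit. Let $g\ge0$ be any bounded non-increasing function that is not almost everywhere zero. Define
\begin{equation}\label{eq:C}
G(X)=-\int_0^{-\ln X}g(t)^2e^t\diff t,
\qquad
\boxed{C[g]=\int_0^1\sqrt{\bar G'(X)}\diff X,}
\end{equation}
where $\bar G$ is the least concave majorant of $G$ on $(0,1]$. In \cref{app:majorant} we prove that
\begin{equation}\label{eq:duality}
\boxed{C[g]=\min_\kappa\left(\int_0^\infty\frac{g^2}{\rho_\kappa}\diff t\right)^{1/2}
=\max_{h\ge0,\ \|h\|_*\le1}\int_0^\infty gh\diff t,}
\end{equation}
where
\begin{equation}
\|h\|_*^2=\sup_{r\ge0}\int_r^\infty h(t)^2e^{r-t}\diff t .
\end{equation}
The minimiser will give our algorithm and the maximiser our lower bound. The second form shows that $C[g]$ is homogeneous and increasing in $g$, and continuous along increasing sequences.

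Suppose that $g\le1$. Taking $h=1$ gives $C[g]\ge\int g$. For an upper bound, take $\kappa\propto\delta_0+g(r)\diff r$. Since $g$ is non-increasing,
\begin{equation}\label{eq:simple_design}
\left(1+\textstyle\int g\right)\rho_\kappa(t)=e^{-t}+\int_0^tg(r)e^{r-t}\diff r\ge g(t),
\end{equation}
so $C[g]^2\le(\int g)(1+\int g)$. For the function in \cref{eq:g} we write $C=C[g]$ and $C_T=C[g\one_{[0,T)}]$. We have shown that
\begin{equation}\label{eq:C_bounds}
\boxed{S\le C\le\sqrt{S(S+1)}\le S+\tfrac12}
\qquad\text{and}\qquad
C_T\le\tfrac12+\int_0^Tg\diff t .
\end{equation}
For this $g$ the middle expression in \cref{eq:simple_design} equals $1-F(t)$. Thus placing live points in proportion to the remaining posterior mass, as proposed in ref.~\cite{higson}, comes within one half of the best constant.

Lastly, $C$ is finite exactly when $\kl$ is. The inequality $\ell(t)e^{-t}\le Z$ gives $\kl\le\langle-\ln X\rangle$. Conversely, Gibbs' inequality between $p$ and the density $\frac12e^{-t/2}$ gives $\langle-\ln X\rangle\le2\kl+2\ln2$.

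\section{Information theoretic lower bound}\label{sec:lower}

An \emph{algorithm} is told the parameter space and the prior, makes at most $n$ calls, and returns an estimate $\hat Z$. In each call it either chooses a point, or chooses a threshold $\lambda$ and receives an exact draw from the prior constrained to $L>\lambda$. If that constraint has zero volume it is told so. Otherwise it sees the point, its likelihood, and all derivatives of $L$ that exist there. It may be adaptive and randomised, with unlimited computation between calls. This includes NS, annealing, sequential and Hamiltonian Monte Carlo, and adaptive importance sampling.

An algorithm that always returns the same number is perfect on some problems. We therefore measure errors over a neighbourhood, following H\'ajek~\cite{hajek}. Fix a profile $y$. Let $\cN_\eta$ be the set of problems, in any dimension, whose profile $y'$ satisfies $y-\eta\le y'\le y+\eta$. Writing $Z'$ for the evidence of such a problem, we define
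\begin{equation}
R_n(\eta)=\inf_\text{algorithms}\ \sup_{\cN_\eta}\ \E\left(\frac{\hat Z}{Z'}-1\right)^2 .
\end{equation}
In effect, the algorithm is told the volume of every contour to within a factor $e^{\pm\eta}$.

We first remove the geometry from the problem. Fix $T<\infty$. A \emph{rate} is a measurable function $s:[0,\infty)\to[\frac12,2]$ with $s=1$ on $[T,\infty)$, and we write $\Lambda(t)=\int_0^ts$. The \emph{reduced experiment} has $n$ rounds and an unknown rate. In each round we choose, using past results and independent randomness, a non-decreasing function $c:[0,\infty)\to[0,1]$ with $c=1$ on $[T,\infty)$. We then observe the first point $\tau$ of a Poisson process of intensity $c(t)s(t)$. The choice $c=\one_{[r,\infty)}$ amounts to seeing the likelihood of one constrained draw from a problem with profile $\Lambda\circ y$. Other choices of $c$ account for everything else that an algorithm can do.

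\begin{lemma}\label{lem:reduction}
Fix $y$, $n$, $T$ and $\zeta>0$. There is a bounded convex parameter space with a uniform prior, and for every rate $s$ a random likelihood on it with convex sets $\{L>\lambda\}$ and no plateaus, such that:
\begin{enumerate}
\item With probability at least $1-\zeta$, its profile lies within $\zeta$ of $\Lambda\circ y$.
\item For every algorithm there is a strategy in the reduced experiment, the same for all $s$, whose output has a law within total variation distance $\zeta$ of the law of the algorithm's output on the random likelihood.
\end{enumerate}
\end{lemma}

We prove this in \cref{app:contours}. To use it, let $h\ge0$ be bounded, non-zero and supported in $[0,T)$, and put $B=\max(\sup h,\int h)$. For $0<\eta\le1$ consider the rates
\begin{equation}\label{eq:family}
s=1+uh,\qquad |u|\le u_0=\frac{\eta}{2B}.
\end{equation}
They satisfy $|s-1|\le\eta/2$ and $|\Lambda(t)-\Lambda(r)-(t-r)|\le\eta/2$. The evidence of the profile $\Lambda\circ y$ is $z(u)=\int e^{-\Lambda(y(\lambda))}\diff\lambda\le e^{\eta/2}Z$. By \cref{eq:g},
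\begin{equation}
-\frac{\text{d}z}{\text{d}u}=\int_0^\infty e^{-\Lambda(y(\lambda))}\int_0^{y(\lambda)}h(t)\diff t\diff\lambda
\ge e^{-\eta/2}Z\int gh\diff t .
\end{equation}

The van Trees inequality~\cite{gill}, with a squared cosine prior, states the following. If a smooth family has Fisher information at most $I$ on $[-u_0,u_0]$, and $z$ is monotonic with slope at least $k$ in magnitude, then every estimator of $z(u)$ has worst-case mean squared error at least $k^2/(I+\pi^2/u_0^2)$. Hence
\begin{equation}\label{eq:van_trees}
\sup_u\E_u\left(\frac{\hat Z}{z(u)}-1\right)^2\ge\frac{e^{-2\eta}\left(\int gh\diff t\right)^2}{I+40B^2/\eta^2}.
\end{equation}

It remains to bound $I$. In one round, $\tau$ has density
\begin{equation}
c(t)s(t)\,e^{-\int_0^tcs}=s(t)e^{-\Lambda(t)}\,\omega(t),
\qquad
\omega(t)=c(t)\,e^{\int_0^t(1-c)s}.
\end{equation}
The second derivative of its logarithm with respect to $u$ is $-h^2/s^2$, so the information is $\E[h(\tau)^2/s(\tau)^2]$. The key fact is that $\omega$ is non-decreasing. Put $\kappa=e^{-\Lambda}\diff\omega$, with $\omega=0$ on the negative axis. The density is then, almost everywhere,
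\begin{equation}
\int_{[0,t]}s(t)\,e^{\Lambda(r)-\Lambda(t)}\,\kappa(\text{d}r),
\end{equation}
and integrating over $t$ shows that $\kappa$ has mass one. At each value of $u$, a round is thus exactly as informative as a mixture of ordinary constrained draws. Its information is at most
\begin{equation}
\sup_r\int_r^\infty\frac{h(t)^2}{s(t)}e^{\Lambda(r)-\Lambda(t)}\diff t
\le\frac{e^{\eta/2}}{1-\eta/2}\|h\|_*^2\le e^{2\eta}\|h\|_*^2 .
\end{equation}
The scores of successive rounds are martingale differences, so $I\le ne^{2\eta}\|h\|_*^2$ for every strategy.

Now take any algorithm and clip its output to $[0,e^\eta Z]$, which cannot increase its error on $\cN_\eta$. Apply \cref{lem:reduction} with $\zeta\le\eta/2$. With probability at least $1-\zeta$, the random problem lies in $\cN_\eta$ and its evidence is within a factor $e^{\pm\zeta}$ of $z(u)$. The loss is bounded, so the left side of \cref{eq:van_trees} for the corresponding strategy exceeds the algorithm's worst-case mean squared relative error by at most $\order(\zeta)$. Letting $\zeta\to0$, we find that whenever $\|h\|_*\le1$,
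\begin{equation}\label{eq:lower}
\boxed{R_n(\eta)\ge\frac{e^{-4\eta}\left(\int gh\diff t\right)^2}{n+40B^2/\eta^2}.}
\end{equation}

\section{Moments of a two-stage run}\label{sec:upper}

An algorithm must specify thresholds by likelihood, as their depths are unknown. We therefore rewrite the allocation problem in terms of $\lambda$. Let $y$ be continuous and non-decreasing on $[0,b]$ with $0=y(0)<y(b)<\infty$, and let $\kappa$ now be a distribution of thresholds in $[0,b)$. Define
\begin{equation}\label{eq:V}
\cV(y,\kappa)=\int_0^b\frac{U(\lambda)^2}{w(\lambda)}\diff e^{y(\lambda)},
\qquad
U(\lambda)=\int_\lambda^be^{-y(\lambda')}\diff\lambda',
\qquad
w(\lambda)=\int_{[0,\lambda]}e^{y}\diff\kappa .
\end{equation}
Substituting $t=y(\lambda)$ gives $\cV=\int g_b^2/\rho\diff t$. Here $g_b(t)=\int_0^be^{-y}\one\{y>t\}\diff\lambda$, and $\rho$ is the density of \cref{sec:allocation} for the image of $\kappa$ under $y$. By \cref{eq:duality}, the minimum over $\kappa$ is $\cV^\star(y)=C[g_b]^2$. Thresholds at depth $y(b)$ or beyond are not needed, as moving them to zero cannot increase the integral.

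For $0<\alpha<1$ write $\kappa_\alpha=\alpha\delta_0+(1-\alpha)\kappa$. In \cref{app:pilot} we show that if $|y-\tilde y|\le\Delta$ on $[0,b]$, then
\begin{equation}\label{eq:stability}
\cV(y,\kappa_\alpha)\le\frac{e^{4\Delta}}{1-\alpha}\cV(\tilde y,\kappa)+\frac{e^\Delta-1}{\alpha}\left(\int_0^be^{-y}\diff\lambda\right)^2 .
\end{equation}

Our algorithm has one tuning parameter, $0<\alpha\le1/10$, and we take $n$ large enough in terms of $\alpha$. Set
\begin{equation}
m=\lceil\sqrt n\,\rceil,\qquad N=\lceil\alpha^4n\rceil,\qquad T=N/m,\qquad n'=n-2m-3N\ge(1-\alpha)n .
\end{equation}
\begin{enumerate}
\item Make a pilot NS run with $m$ live points and $N$ iterations. Let $b$ be the last dead likelihood. Let $\tilde y$ be the piecewise linear function that is $0$ at $\lambda=0$ and $i/m$ at the $i$th dead likelihood.
\item Find the minimiser $\tilde\kappa$ of $\cV(\tilde y,\cdot)$, which is given by \cref{eq:optimisers}. Draw $n'$ independent thresholds from $\tilde\kappa_\alpha$.
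\item Make a fresh run up to the level $b$ with $m$ live points, which are replaced when they die. Whenever the level reaches one of the thresholds, add an extra live point drawn above it. Extra points are not replaced.
\item If the $i$th death in this run has likelihood $L_i$, with $M_i$ points alive just before it, return
\begin{equation}\label{eq:estimator}
\hat Z=\int_0^b\prod_{L_i\le\lambda}\left(1-\frac1{M_i}\right)\diff\lambda .
\end{equation}
If more than $2N$ replacements would be needed, stop and return zero instead.
\end{enumerate}
This uses at most $n$ calls and looks only at likelihood values. The two-stage scheme follows ref.~\cite{higson}. The product in \cref{eq:estimator} is Lynden-Bell's estimator for truncated data~\cite{lyndenbell}, and gives Walter's weights when $M_i$ is constant.

The deaths of $m$ replaced points form a Poisson process of rate $m$ in depth. Thus an early stop requires $\Gamma_{2N}<\Gamma_N$ for independent gamma variables of those shapes. This has probability at most $\E e^{(\Gamma_N-\Gamma_{2N})/3}=(27/32)^N$, and adds at most that amount to the mean squared relative error. We may therefore analyse the run without the early stop.

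Condition on the pilot run and the thresholds. As the depth $t$ increases, each live point dies at unit rate. Let $J(t)$ count the extra points alive, let $M(t)=m+J(t)$, and put
\begin{equation}
W(t)=e^t\prod_{y(L_i)\le t}\left(1-\frac1{M_i}\right).
\end{equation}
This grows at rate $W$ and drops by $W/M$ at rate $M$. It is thus a bounded martingale on $[0,y(b)]$, whose predictable quadratic variation has density $W^2/M$. We have
\begin{equation}
\hat Z=\int_0^be^{-y(\lambda)}W(y(\lambda))\diff\lambda=U(0)+\int_0^{y(b)}g_b\diff W .
\end{equation}
Given only the pilot run, $\hat Z$ therefore has mean $U(0)$ and variance $\int g_b^2\,\E[W^2/M]\diff t$.

The variables $W$ and $M$ are correlated, and we handle this with a generating function. Fix $t$ and $0<v\le1$, and put $v_r=1-(1-v)e^{r-t}$ for $r\le t$. Between thresholds, the drift of $W(r)^2v_r^{J(r)}$ divided by its value is
\begin{equation}
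2-J\left(\frac1{v_r}-1\right)+m(\xi-1)+J\left(\frac{\xi}{v_r}-1\right)
=\frac1M-J\left(\frac1{v_r}-1\right)(1-\xi)\le\frac1m,
\end{equation}
where $\xi=(1-1/M)^2$. At a threshold of depth $r_j$ the process is multiplied by $v_{r_j}$. Hence $\E[W(t)^2v^{J(t)}]\le e^{t/m}\prod_{r_j\le t}v_{r_j}$. Averaging over the independent thresholds turns the product into $[1-(1-v)\rho(t)]^{n'}$. Since $1/M\le1/(J+1)=\int_0^1v^J\diff v$,
\begin{equation}
\E\left[\frac{W(t)^2}{M(t)}\right]\le e^{t/m}\int_0^1e^{-n'(1-v)\rho(t)}\diff v\le\frac{e^{t/m}}{n'\rho(t)} .
\end{equation}
The variance given the pilot run is thus at most $e^{y(b)/m}\cV(y,\tilde\kappa_\alpha)/n'$.

Let $\Delta=\sup_{[0,b]}|y-\tilde y|$ be the error of the pilot run. We apply \cref{eq:stability} to $\tilde\kappa$, and then again with $y$ and $\tilde y$ exchanged to bound $\cV^\star(\tilde y)$ in terms of $\cV^\star(y)$. Using $e^\Delta-1\le\Delta e^\Delta$ and $\int_0^be^{-\tilde y}\diff\lambda\le e^\Delta Z$, we get
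\begin{equation}
\cV(y,\tilde\kappa_\alpha)\le\frac{e^{8\Delta}}{(1-\alpha)^2}\left(\cV^\star(y)+\frac{2\Delta}{\alpha}Z^2\right).
\end{equation}
Here $\cV^\star(y)\le Z^2C_{y(b)}^2$, because $g_b\le Zg\one_{[0,y(b))}$. Almost surely the bias has magnitude $Z-U(0)=Zg(y(b))$. Also $|y(b)-T|\le\Delta$. With $\sigma=\sqrt N/m\le2\alpha^2$, it follows that
\begin{equation}\label{eq:conditional}
\E\left[\left(\frac{\hat Z}{Z}-1\right)^2\,\middle|\,\text{pilot}\right]
\le\frac{e^{\sigma^2+9\Delta}}{(1-\alpha)^3n}\left(C_{y(b)}^2+\frac{2\Delta}{\alpha}\right)+g(y(b))^2 .
\end{equation}

In \cref{app:pilot} we show that $\Pr(\Delta>x)\le2e^{2-x/\sigma}$. As $\sigma\le1/50$, this gives $\E e^{9\Delta}=1+\order(\alpha^2)$ and $\E[\Delta e^{9\Delta}]=\order(\alpha^2)$. If $\Delta\le T/2$, then $C_{y(b)}\le C_{2T}$ and $g(y(b))\le g(T/2)$. Otherwise we use $C_{y(b)}\le3\Delta+1$ and $g\le1$, and these two terms contribute $\order(e^{-T})$ to the mean of \cref{eq:conditional}. We conclude that for $n\ge n_0(\alpha)$ and every problem,
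\begin{equation}\label{eq:upper}
\boxed{\E\left(\frac{\hat Z}{Z}-1\right)^2\le\frac{[1+\order(\alpha)]\,C_{2T}^2+\order(\alpha)}{n}+g(T/2)^2,
\qquad T\sim\alpha^4\sqrt n .}
\end{equation}
The implied constants are absolute, and $n_0$ does not depend on the problem.

\section{The optimal error}\label{sec:optimal}

The bounds in \cref{eq:lower,eq:upper} meet.

\begin{theorem}\label{thm:main}
For every profile,
\begin{equation}
\boxed{\lim_{\eta\to0}\liminf_{n\to\infty}nR_n(\eta)=\lim_{\eta\to0}\limsup_{n\to\infty}nR_n(\eta)=C^2,}
\end{equation}
where $C$ is given by \cref{eq:C} and satisfies $\langle-\ln X\rangle-1\le C\le\langle-\ln X\rangle-\frac12$. The same holds if $\cN_\eta$ is restricted to uniform priors and convex contours. For each $\eta>0$, $R_n(\eta)=\order(1/n)$ if and only if $\kl<\infty$.
\end{theorem}

\begin{proof}
Take the maximiser in \cref{eq:duality} and replace it by $\min(h,T)\one_{[0,T)}$, which does not increase $\|h\|_*$. Letting $n\to\infty$ and then $T\to\infty$ in \cref{eq:lower} gives $\liminf nR_n(\eta)\ge e^{-4\eta}C^2$ for $\eta\le1$. This used only uniform priors and convex contours. As $R_n$ increases with $\eta$, it settles the case $C=\infty$.

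Suppose that $C<\infty$. Then $g$ is monotonic and integrable, so $tg(t)\to0$. We mark quantities that belong to a problem in $\cN_\eta$ with a prime. By \cref{eq:g},
\begin{equation}\label{eq:g_neighbour}
g'(t)\le e^{2\eta}g(t-\eta)\qquad\text{for }t\ge\eta .
\end{equation}
Thus the last term in \cref{eq:upper} is $o(1/n)$ uniformly on $\cN_\eta$. Letting $n\to\infty$ and then $\alpha\to0$ gives $\limsup nR_n(\eta)\le\sup_{\cN_\eta}C'^2$. Now apply \cref{eq:stability} to $y'$ and $y$, and let $b$ increase to the essential supremum of $L$. For any $0<\alpha<1$ we get
\begin{equation}
C'^2\le\frac{e^{6\eta}}{1-\alpha}C^2+\frac{e^\eta-1}{\alpha}.
\end{equation}
This is finite, and with $\alpha=\sqrt\eta$ it tends to $C^2$ as $\eta\to0$.
\end{proof}

The algorithm that gives the upper bound does not use the profile $y$, so knowing it approximately is of no asymptotic benefit. The same two bounds also describe finite $n$ and infinite $\kl$.

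\begin{theorem}\label{thm:finite}
There is an absolute constant $A$ such that, for every profile and every $n\ge1$,
\begin{equation}
\boxed{\frac{1}{48\sqrt n}\int_0^{\sqrt n}g\diff t\ \le\ \sqrt{R_n(1)}\ \le\ \frac{A}{\sqrt n}\left(1+\int_0^{\sqrt n}g\diff t\right).}
\end{equation}
\end{theorem}

\begin{proof}
For the lower bound take $h=\one_{[0,\sqrt n)}$ and $\eta=1$ in \cref{eq:lower}, and note that $e^2\sqrt{41}<48$. For the upper bound take $\alpha=1/10$ in \cref{eq:upper}. Bound $C'_{2T}$ by \cref{eq:C_bounds}, and $g'(T/2)$ by $(2/T)\int_0^{T/2}g'$. Then use $2T\le\sqrt n$ and \cref{eq:g_neighbour}. For the finitely many small $n$, return zero.
\end{proof}

Varying the number of live points is essential to these results. In \cref{app:constant} we prove that with a constant number, the rate $1/\sqrt n$ needs the same condition as simple Monte Carlo, whatever weights are used.

\begin{theorem}\label{thm:constant}
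Suppose that $\int L^2\pi\diff\Theta=\infty$. For each $n$ fix $M$ and $N$ with $M+N=n$. Let $\hat Z$ be any function of the $n$ likelihood values in a standard NS run with $M$ live points and $N$ iterations. Then $n\sup_{\cN_\eta}\E(\hat Z/Z'-1)^2\to\infty$ for every $\eta>0$.
\end{theorem}

\section{Examples}\label{sec:examples}

There are two extreme cases. First, $Zg(t)e^t$ is the mean amount by which a constrained draw exceeds its threshold. If it is non-decreasing, then $G$ is concave and $C=S$. The common leading term of Skilling's and Keeton's formulas is then exactly the optimal constant.

Second, suppose that $L$ has finite variance. Applying \cref{eq:g_moments} to the constrained prior shows that $G(X)-G(0^+)$ is $X/Z^2$ times the variance of $L$ inside the contour of volume $X$. By Jensen's inequality $C^2\le\operatorname{Var}_\pi L/Z^2$, with equality exactly when $\bar G$ is affine. Thus simple Monte Carlo is optimal if and only if constraining the prior never increases the variance of the likelihood.

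We now consider three of the toy problems of ref.~\cite{fowlie}.

\begin{itemize}
\item The first problem is a one-sided Gaussian of width $10^{-10}$. It has $\langle-\ln X\rangle\approx23.66$, so $22.6<C<23.2$. Since $\kl\approx22.3$, the rule in \cref{eq:thumb} gives the optimal error to within $4\%$.

\item The fifth problem has $p(t)=\gamma^2/(\gamma^2+t^2)^{3/2}$ with $\gamma=15$, and $\langle-\ln X\rangle=\gamma$. Keeton's estimate diverges as the run continues. Here $-p/10\le\text{d}p/\text{d}t\le0$, so $1-F\ge10p$, and $ge^t$ has derivative $(1-F-2p-\text{d}p/\text{d}t)e^t>0$. Hence $C=S=14$, and the optimal relative error is $14/\sqrt n$. The likelihood has infinite variance, so by \cref{thm:constant} a constant number of live points cannot reach this rate.

\item The sixth problem has $p(t)=2\gamma/[\pi(\gamma^2+t^2)]$ with $\gamma=5$, and $\kl=\infty$. Here $g(t)\sim2\gamma/(\pi t)$. We use \cref{eq:lower} with $h=\one_{[0,\sqrt n/\ln n)}$. We also use \cref{eq:upper} with \cref{eq:C_bounds,eq:g_neighbour}, noting that its last term is $\order(1/n)$. The two bounds agree, and in the limits of \cref{thm:main} the optimal relative error is
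\begin{equation}
\sqrt{R_n}\sim\frac{\gamma}{\pi}\,\frac{\ln n}{\sqrt n}.
\end{equation}
\end{itemize}

The two divergent examples thus differ. In the fifth problem the usual rate is restored by allocating the live points properly. In the sixth no algorithm can restore it, although the loss is only logarithmic. For still heavier tails, with $g(t)$ of order $t^{-k}$ and $0<k<1$, \cref{thm:finite} gives an optimal error of order $n^{-k/2}$.

\section{Summary}

We found the smallest statistical error with which the evidence can be computed, given the distribution of likelihood values. It is $C/\sqrt n$, where $C$ is within one half of $\langle-\ln X\rangle-1$, and dynamic NS approaches it. Positions, gradients and convexity of the contours do not improve the guarantee. The rate $1/\sqrt n$ is possible exactly when the KL divergence is finite.

There are three limits to these results. The upper bound assumes exact constrained draws and does not count the work of producing them. The hard problems in the lower bound have high dimension and no bound on their derivatives, so low dimension or known smoothness may still be exploited. Lastly, we chose the size of the pilot run to simplify the proof and have not tuned it for practical use.

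\appendix

\section{Properties of the concave majorant}\label{app:majorant}

We prove \cref{eq:duality}. This is a duality of the kind introduced by Elfving for experimental design~\cite{elfving}. The use of a concave majorant is standard in isotonic regression~\cite{barlow}, and a related monotone allocation problem appears in ref.~\cite{rhee}.

For any $\kappa$ and $h$, exchanging the order of integration gives $\int h^2\rho_\kappa\le\|h\|_*^2$. By the Cauchy-Schwarz inequality,
\begin{equation}
\left(\int gh\diff t\right)^2\le\|h\|_*^2\int\frac{g^2}{\rho_\kappa}\diff t .
\end{equation}
It is therefore enough to find an $h$ and a $\kappa$ that both give the value $C[g]$.

Write $X=e^{-t}$, so that $G'(X)=g^2/X^2$ almost everywhere. Let $q$ be the left derivative of $\bar G$. It is non-increasing, and it is positive because $G'\ge0$ is bounded away from zero near $X=1$. The set $\{G<\bar G\}$ is a union of disjoint open intervals. On each of them $\bar G$ is affine and meets $G$ at both ends, in the sense of limits if one end is $0$. Thus on each interval $q$ is constant and equals the average of $G'$. Outside them $q=G'$ almost everywhere. Summing over the intervals,
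\begin{equation}\label{eq:majorant}
\int_0^1\frac{G'}{\sqrt q}\diff X=\int_0^1\sqrt q\diff X=C[g],
\qquad
\int_0^X\frac{G'}{q}=X-\frac{\bar G(X)-G(X)}{q(X)}\le X .
\end{equation}
Now set
\begin{equation}\label{eq:optimisers}
h(t)=\frac{g(t)}{X\sqrt{q(X)}},
\qquad
\rho(t)=\frac{X\sqrt{q(X)}}{C[g]},
\qquad
\kappa(\text{d}t)=e^{-t}\diff\left(e^t\rho(t)\right).
\end{equation}
\Cref{eq:majorant} says that $\int gh\diff t=C[g]$ and $\|h\|_*\le1$. If $C[g]=\infty$ we are done. Otherwise $\rho$ is a probability density and $e^t\rho$ is non-decreasing. Hence $\kappa$, including an atom $\rho(0)$ at zero, is a probability distribution with $\rho_\kappa=\rho$. Finally, $\int g^2/\rho\diff t=C[g]\int G'/\sqrt q\diff X=C[g]^2$.

\section{Random convex contours}\label{app:contours}

We prove \cref{lem:reduction}. Eldan~\cite{eldan} removed a Poisson process of caps from a ball to show that random points do not determine the volume of a convex body. We use the same device, and let the arrival times of the caps define a whole family of contours.

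\subsection{Construction}

Let $\mathbb B$ be the unit ball in $\mathbb R^d$, let $\beta>0$, and let $\Phi$ be the normal distribution function. Let $\nu$ be the standard Gaussian measure on $\mathbb R^d$ divided by $\Phi(-\beta)$. For $\theta\in\mathbb B$ put $A_\theta=\{a:a\cdot\theta>\beta\}$, so that $\nu(A_\theta)\le1$. With $\theta$ uniform on $\mathbb B$, define
\begin{equation}
\delta=\E[1-\nu(A_\theta)]+\sup_{\theta'\in\mathbb B}\E\,\nu(A_\theta\cap A_{\theta'}).
\end{equation}
The supremum is attained at any unit vector $\theta'$. As $d\to\infty$, $|\theta|\to1$ and $\theta\cdot\theta'\to0$ in probability, so $\delta\to\Phi(-\beta)$. We can thus choose $\beta$ and $d$ to make $\delta$ as small as we please.

Let $\{(t_j,a_j)\}$ be a Poisson process on $[0,T)\times\mathbb R^d$ with intensity $s(t)\diff t\,\nu(\text{d}a)$. It has finitely many points. We say that the cap $\{\theta:a_j\cdot\theta>\beta\}$ arrives at time $t_j$. On the parameter space $\mathbb B\times(0,1]$, and for $\epsilon>0$, define
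\begin{equation}\label{eq:hard}
L(\theta,x)=\ell(D(\theta,x)),
\qquad
D(\theta,x)=\min\left\{T-\ln x,\ \min_j\left[t_j+\frac{\epsilon^2}{(a_j\cdot\theta-\beta)_+}\right]\right\},
\end{equation}
with $1/0=\infty$. The function $D$ is continuous and has no plateaus. Each set $\{D\ge r\}$ is cut from the parameter space by half-spaces. Hence $L$ has convex contours and no plateaus, and it is integrable because $L\le\ell(T-\ln x)$. Up to a null set, $\{L>\lambda\}=\{D\ge y(\lambda)\}$.

Below, $n$ and $T$ are fixed. We write $o(1)$ for a quantity that can be made arbitrarily small by choosing first $\delta$ and then $\epsilon$ small, uniformly in the rate and the algorithm.

\subsection{Volumes}

Let $K_r$ be the set of $\theta\in\mathbb B$ that lie in no cap arriving before time $r$. Let $V(r)$ be the fraction of the ball that it occupies. For $0\le r\le T$ and independent uniform $\theta$ and $\theta'$,
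\begin{equation}
\E V(r)=\E e^{-\Lambda(r)\nu(A_\theta)},
\qquad
\E V(r)^2=\E e^{-\Lambda(r)\nu(A_\theta\cup A_{\theta'})}.
\end{equation}
As $\Lambda(r)\le2T$, these are within $4T\delta$ of $e^{-\Lambda(r)}$ and $e^{-2\Lambda(r)}$. We apply Chebyshev's inequality on a fine grid, and use that $V$ is monotonic and $\Lambda$ is $2$-Lipschitz. This gives an event $\mathcal G$ of probability $1-o(1)$ on which
\begin{equation}\label{eq:volumes}
\sup_{0\le r\le T}|\ln V(r)+\Lambda(r)|=o(1).
\end{equation}

Call $\{\theta:0\le a_j\cdot\theta-\beta\le\epsilon\}$ the margin of the $j$th cap. A centred normal density is at most $1/\beta$ beyond $\beta$. The mean number of margins containing a given $\theta$ is therefore at most
\begin{equation}\label{eq:margin}
\frac{2T\epsilon}{\beta\,\Phi(-\beta)}=o(1).
\end{equation}
We may thus add to $\mathcal G$ the condition that the margins fill a fraction $o(1)$ of the ball. We also add the condition that all arrival times differ by more than $\epsilon$, which holds with probability $1-o(1)$.

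Write $\bar r=\min(r,T)$. From \cref{eq:hard}, $\{D\ge r\}=K_r^\epsilon\times(0,e^{\bar r-r}]$ for a set $K^\epsilon_r$ with
\begin{equation}\label{eq:sandwich}
K_{\bar r}\subseteq K_r^\epsilon\subseteq K_{\bar r-\epsilon}\cup\text{margins}.
\end{equation}
On $\mathcal G$, the prior volume of $\{D\ge r\}$ is therefore $e^{-\Lambda(r)+o(1)}$, uniformly in $r\ge0$. This proves the first claim.

\subsection{Revealing caps}

We consider a modified experiment, with law $P$, on the same caps.
\begin{itemize}
\item A call at $(\theta,x)$ reveals the earliest cap containing $\theta$ that has not yet been revealed. We write $\tau$ for its arrival time, with $\tau=T$ if there is none. The algorithm receives the value and derivatives of \cref{eq:hard} computed from the revealed caps only.
\item A draw above $\lambda$, with $r=y(\lambda)$, takes $\theta$ uniform on $K_{\bar r}$ and $x$ uniform on $(0,e^{\bar r-r}]$. It then proceeds as a call at that point.
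\end{itemize}
The \emph{record} consists of the algorithm's internal randomness, the points and the revealed caps.

Let $P_0$ be the same experiment, except that draws take $\theta$ uniform on the whole ball. If this hands the algorithm an impossible answer, we let it continue in any fixed way. On the joint space of caps and records, \cref{eq:volumes} gives, on $\mathcal G$,
\begin{equation}\label{eq:density}
\frac{\text{d}P}{\text{d}P_0}=\prod_\text{draws}\frac{\one\{\theta_i\in K_{\bar r_i}\}}{V(\bar r_i)}
\le[1+o(1)]\prod_\text{draws}\one\{\tau_i\ge\bar r_i\}\,e^{\Lambda(\bar r_i)} .
\end{equation}
The right side is at most $2e^{2nT}$. Hence any event of probability $o(1)$ under $P_0$ has probability $o(1)$ under $P$.

Under $P_0$, each call searches a growing region and stops at the first new Poisson point. Given the first $i-1$ calls and $\theta_i$, the unrevealed caps are therefore still Poisson, with the original intensity outside $\bigcup_{j<i}[0,\tau_j]\times A_{\theta_j}$ and none inside. By \cref{eq:margin}, the probability that some $\theta_i$ lies in the margin of a cap not revealed before call $i$ is $o(1)$ under $P_0$, and so under $P$.

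Suppose that this does not happen and that $\mathcal G$ holds. Consider a cap that is still unrevealed after call $i$. If it does not contain $\theta_i$, its term in \cref{eq:hard} is infinite near $\theta_i$. If it does, it arrives after $\tau_i+\epsilon$, whereas the term of the cap just revealed is below $\tau_i+\epsilon$ near $\theta_i$. In both cases it has no effect near $\theta_i$, so the algorithm receives the true value and derivatives of $L$.

Furthermore, by \cref{eq:volumes,eq:sandwich}, on $\mathcal G$ the uniform laws on $K_{\bar r}$ and $K^\epsilon_r$ differ by $o(1)$ in total variation, uniformly in $r$. We can thus couple the true run with the experiment $P$ so that their outputs agree with probability $1-o(1)$.

\subsection{Comparison with the reduced experiment}

Under $P_0$, the time $\tau_i$ is the first point of a Poisson process of intensity $c_is$ on $[0,T)$, where
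\begin{equation}\label{eq:c}
c_i(t)=\nu\Big(A_{\theta_i}\setminus\bigcup_{j<i:\ \tau_j\ge t}A_{\theta_j}\Big).
\end{equation}
This function is non-decreasing and at most one. Given $\tau_i<T$, the vector of the new cap follows $\nu$ conditioned on the set in \cref{eq:c} at $t=\tau_i$. That law does not involve $s$.

Let $Q$ be the law of the record generated by these same steps, but with $c_i$ replaced by $c_i\one_{[\bar r_i,T)}$ at each draw. This is a strategy in the reduced experiment, in which any $\tau\ge T$ is read as $T$, and it does not depend on $s$.

At a draw, the law of the new cap under $P_0$, restricted to $\tau_i\ge\bar r_i$, is $\exp(-\int_0^{\bar r_i}c_is)$ times its law under $Q$. The right side of \cref{eq:density} depends only on the record. For any set $\mathcal A$ of records we therefore have
\begin{equation}
P(\mathcal A\cap\mathcal G)\le[1+o(1)]\int_{\mathcal A}e^{\Omega}\diff Q,
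\qquad
\Omega=\sum_\text{draws}\int_0^{\bar r_i}(1-c_i)s\diff t .
\end{equation}
Now $1-c_i\le1-\nu(A_{\theta_i})+\sum_{j<i}\nu(A_{\theta_i}\cap A_{\theta_j})$. Under $P_0$ a drawn $\theta_i$ is uniform and independent of the past, so $\Omega$ has mean at most $2Tn^2\delta$. Thus $\Omega=o(1)$ outside an event of probability $o(1)$ under $P_0$, and so under $P$. Removing that event gives $P(\mathcal A)\le Q(\mathcal A)+o(1)$ for every $\mathcal A$. This proves the second claim.

\section{Bounds on the effect of the pilot run}\label{app:pilot}

We first prove \cref{eq:stability}. Let $\psi=U^2/w$ be the integrand in \cref{eq:V} for $(y,\kappa_\alpha)$, and $\tilde\psi$ that for $(\tilde y,\kappa)$. The function $\psi$ is non-increasing, with $\psi(b)=0$ and $\psi(0)\le U(0)^2/\alpha$. Comparing numerators and denominators gives $\psi\le e^{3\Delta}\tilde\psi/(1-\alpha)$. We integrate by parts, use $e^y-1\le e^\Delta(e^{\tilde y}-1)+e^\Delta-1$, and integrate by parts again:
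\begin{align}
\cV(y,\kappa_\alpha)&=\int_{(0,b]}(e^y-1)\diff(-\psi)
\le e^\Delta\int_0^b\psi\diff e^{\tilde y}+(e^\Delta-1)\psi(0)\\
&\le\frac{e^{4\Delta}}{1-\alpha}\cV(\tilde y,\kappa)+\frac{e^\Delta-1}{\alpha}U(0)^2 .
\end{align}

Next we bound $\Delta$. The depths $Y_i$ of the pilot's dead points are partial sums of independent exponential variables of mean $1/m$. Since $y$ and $\tilde y$ are monotonic,
\begin{equation}
\Delta\le\frac1m+\max_{i\le N}\left|Y_i-\frac im\right| .
\end{equation}
A centred standard exponential variable has moment generating function $e^{-v}/(1-v)\le e^{v^2}$ for $|v|\le1/2$. Taking $v=\pm1/\sqrt N$ gives $\E e^{\pm(Y_N-N/m)/\sigma}\le e$. By Doob's maximal inequality and $1/m\le\sigma$, we obtain $\Pr(\Delta>x)\le2e^{2-x/\sigma}$.

\section{Bounds for a constant number of live points}\label{app:constant}

We prove \cref{thm:constant}, and may assume that $\eta\le1$. For the rates in \cref{eq:family}, take the likelihood $\ell(\Lambda^{-1}(-\ln x))$ with a uniform prior on $(0,1]$. Its profile is $\Lambda\circ y$, so it lies in $\cN_\eta$. The run produces values $\ell(\tau_i)$, and in the variable $t$ each live point dies at rate $s(t)$. As in \cref{sec:lower}, the Fisher information is
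\begin{equation}
\E\sum_{i=1}^n\frac{h(\tau_i)^2}{s(\tau_i)^2}=\int\frac{h^2}{s}\,\E M(t)\diff t\le2\int h^2\,\E M(t)\diff t ,
\end{equation}
where $M(t)$ counts the points alive at $t$, including the final live points. If $Y_N$ is the true depth of the last replacement, then
\begin{equation}
\E M(t)=M\,\E\min\left(1,e^{Y_N-\Lambda(t)}\right)\le M\min\left(1,\ e^{1/2-t}(1-1/M)^{-N}\right).
\end{equation}

Every sequence of runs has a subsequence along which either $M/n\to0$ or $M/n\ge k$ for some $k>0$. In the first case take $h=\one_{[0,1)}$. The information is $o(n)$, and \cref{eq:van_trees} gives the claim.

In the second case $(1-1/M)^{-N}\le e^{2/k}$ for large $n$, so the information is at most $4e^{2/k}n\int h^2e^{-t}\diff t$. With $h=ge^t\one_{[0,T)}$, \cref{eq:van_trees} gives
\begin{equation}
\liminf_{n\to\infty}\ n\sup_{\cN_\eta}\E\left(\frac{\hat Z}{Z'}-1\right)^2\ge\frac{e^{-2\eta-2/k}}{4}\int_0^Tg^2e^t\diff t .
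\end{equation}
By \cref{eq:g_moments}, the right side diverges as $T\to\infty$.

\end{document}
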